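# Limits of Bayes Mixtures for Gauss–Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Markov models on a finite alphabet, Takeuchi, Kawabata, and Barron showed that a small modification of the Jeffreys prior attains the minimax regret over all sequences, up to $o(1)$. We determine how far this extends to Gauss–Markov (autoregressive) models. The target is the model of fixed order $k$ with roots in the closed unit disc and zero initial state. The unknown variance is removed by coding the direction of the data vector. The theorem extends to $k=1$ and fails for every $k\ge2$, already in the leading term. With $m=\lfloor k/2\rfloor$, the minimax regret is $(k/2+o(1))\log n$, while the best Bayes mixture over the model has regret $((k+m)/2)\log n+O(1)$. More generally, the best mixture of sources of order $K\ge k$ exceeds the minimax regret by $(m/2)\log(1+n/(K\log^2n))+O(1)$, uniformly in $K$. For $k\ge2$ the excess tends to zero if and only if $K\log^2n/n\to\infty$. The lower bounds hold for all priors, including those that depend on $n$ or put mass on explosive sources. We also evaluate the minimax regret through its constant term.**

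***Index Terms*—Autoregressive model, Bayes code, Jeffreys prior, minimax regret, stochastic complexity, unit root.**

## I. Introduction

We ask whether a Bayes mixture of Markov sources can attain the minimax coding regret when no data sequence is excluded. For a finite alphabet the answer is positive. Takeuchi, Kawabata, and Barron [1], extending the memoryless case of Xie and Barron [2], proved that a modified Jeffreys mixture has worst case regret

$$\frac D2\log\frac n{2\pi}+\log\int\sqrt{\det J}+o(1),\tag{1}$$

and that this is the minimax value. Here $D$ is the number of parameters and $J$ is the Fisher information. Their proof has two ingredients. In the interior of the parameter space, the empirical Fisher information is controlled by $J$. Near the boundary, a component of vanishing prior weight covers the remaining sequences.

Our first purpose is to find the limit of this method. The Gauss–Markov model is the natural test. As for a finite Markov chain, its log likelihood is linear in finitely many additive statistics, apart from end effects. We show that the first ingredient carries over. For order $k\ge2$ the second does not, and no other prior on the model can replace it. Our second purpose is to find how much the model must be enlarged before some mixture becomes minimax.

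Let $\bar r_n$ be the minimax regret for order $k$, in the setting of Section II (zero initial state, roots in the closed unit disc, scale removed). Let $\bar r_{n,K}$ be the least worst case regret, against the same target, of a Bayes mixture of sources of order $K\ge k$. With $m=\lfloor k/2\rfloor$, our main result is

$$\bar r_{n,K}-\bar r_n=\frac m2\log\Big(1+\frac n{K\log^2n}\Big)+O(1)\tag{2}$$

uniformly in $K$. For even $k$, the best mixture of bounded order therefore pays $(3/4)\log n$ per parameter in place of $(1/2)\log n$. For $k\ge2$, bounded excess regret requires sources whose order is at least a constant times $n/\log^2n$.

The exact minimax code is the normalized maximum likelihood of Shtar'kov [3]. Rissanen [4] obtained (1) for compact sets interior to the parameter space. The work closest to ours is that of Takeuchi and Barron [5]. They show that mixtures within a non-exponential family can miss the minimax value, because the empirical and expected informations differ, and they repair this by enlarging the family. Their general results concern compact interior sets, the discrepancy appears in the constant term, and the enlargement has fixed dimension. We borrow their idea of giving small weight to sources outside the model. Our obstruction is a different one: on the sequences that we construct, the empirical information equals $J$ exactly. Barron, Roos, and Watanabe [6] represent the normalized maximum likelihood by signed mixtures; our priors are nonnegative.

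For autoregressive models, Giurcăneanu and Rissanen [7] used (1) with a Monte Carlo value of the integral. Schmidt and Makalic [8] found that the integral over the whole stability region diverges, and they restricted the parameter space. To decide when the left side of (2) tends to zero we need the unrestricted value of $\bar r_n$ up to $o(1)$, and we obtain it.

Two classical rates lie behind our lower bound. The frequency of a unit root driven by white noise is estimated at rate $1/n$ [9]. That of a deterministic sinusoid is estimated at rate $n^{-3/2}$ [10], a fact used in description length criteria for trigonometric regression [11]. We find that the minimax code pays essentially for the first resolution, whereas a mixture of bounded order must pay for the second.

## II. Preliminaries

Fix $k\ge1$ and let $m=\lfloor k/2\rfloor$. Logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $k$, and $n$ is sufficiently large in terms of $k$.

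Let $S$ be the shift on $\mathbb R^n$, given by $(Sx)_t=x_{t-1}$ with $x_0=0$. For a power series $f(w)=\sum_tf_tw^t$, put $f(S)=\sum_{t<n}f_tS^t$. We write $|\cdot|$ for the Euclidean norm. We write $\|f\|$ and $\|f\|_\infty$ for the $L^2$ and supremum norms on the unit circle, with normalized arc length. The operator and Hilbert–Schmidt norms satisfy

$$\|f(S)\|_{\rm op}\le\|f\|_\infty,\qquad \|f(S)\|_{\rm HS}^2=\sum_{t<n}(n-t)|f_t|^2\le n\|f\|^2.\tag{3}$$

Let $\mathcal B_K$ be the set of real polynomials $B$ of degree at most $K$ with $B(0)=1$. The *Gauss–Markov source* with parameters $B\in\mathcal B_K$ and $\sigma>0$ is defined by $B(S)x=\sigma\xi$, where $\xi$ is standard normal in $\mathbb R^n$. This is an autoregression of order $K$ with zero initial state.

Since $\det B(S)=1$, integration along rays shows that the direction $u=x/|x|$ has density

$$p(u|B)=|B(S)u|^{-n}$$

with respect to the uniform probability measure $du$ on the sphere, whatever $\sigma$ is. We code $u$. Appendix B relates this to the more usual practice of coding $x$ with the estimated variance confined to an interval.

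Write $A\in\mathcal B_k$ as $A(w)=\prod_{j=1}^k(1-z_jw)$, and call $z_1,\dots,z_k$ its *roots*. Define

$$H^{(\epsilon)}=\{A\in\mathcal B_k:\ \max_j|z_j|\le1-\epsilon\},\qquad H=H^{(0)}.$$

The target model is $H$. Let $H^\circ$ be the open set on which all $|z_j|<1$. When the roots are distinct,

$$\frac1{A(w)}=\sum_j\frac{\beta_j}{1-z_jw},\qquad\beta_j=\frac{z_j^{k-1}}{\prod_{i\ne j}(z_j-z_i)}.\tag{4}$$

Let $\hat p(u)=\max_{A\in H}p(u|A)$, and let the maximum likelihood estimate (MLE) $\hat A$ be any maximizer. By [3], the minimax regret over all densities $q$ is

$$\bar r_n=\inf_q\sup_u\log\frac{\hat p(u)}{q(u)}=\log\int\hat p(u)\,du.$$

For a finite measure $W$ on $\mathcal B_K$, let $q_W(u)=\int p(u|B)W(dB)$. For a prior, that is, a probability measure $W$, put

$$\bar r_n(W)=\sup_u\log\frac{\hat p(u)}{q_W(u)},\qquad \bar r_{n,K}=\inf_W\bar r_n(W).$$

The infimum is over all priors on $\mathcal B_K$, with no stability condition. Clearly $\bar r_{n,K}\ge\bar r_n$, and $\bar r_{n,K}$ is nonincreasing in $K$.

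Identify $h\in\mathbb R^k$ with the polynomial $\sum_{i=1}^kh_iw^i$. The Fisher information at $A\in H^\circ$ and the empirical Fisher information are given by

$$h^TJ(A)h=\|h/A\|^2,\qquad h^T\hat J(u)h=\frac{|h(S)u|^2}{\min_{A\in\mathcal B_k}|A(S)u|^2}.$$

Let $\rho_J$ be the Jeffreys prior on $H^{(1/n)}$, proportional to $\sqrt{\det J(A)}\,dA$, where $dA$ is Lebesgue measure on the coefficients.

We use the following consequence of the Takenaka–Malmquist basis [12]. Its proof is recalled in Appendix A.

*Lemma 1:* Let $A\in H^\circ$ and $K\ge k$. For every polynomial $D$ of degree at most $K$ and every $w$ with $|w|=1$,

$$\Big|\frac{D(w)}{A(w)}\Big|^2\le\Big\|\frac DA\Big\|^2\Big(K+1-k+\sum_{j=1}^k\frac{1-|z_j|^2}{|1-z_jw|^2}\Big).$$

Finally, define

$$T_n=\Big(\frac n{2\pi}\Big)^{k/2}\frac{\pi^{k-m}(\log n)^m}{m!},\qquad y=\frac{\sqrt{n/K}}{\log n},\qquad K_n^*=\Big\lfloor\frac n{(\log n)^{3/2}}\Big\rfloor .$$

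## III. Results

### A. Minimax Regret

*Theorem 1:* For each fixed $k\ge1$,

$$\bar r_n=\log T_n+o(1)=\frac k2\log\frac n{2\pi}+m\log\log n+\log\frac{\pi^{k-m}}{m!}+o(1).\tag{5}$$

Moreover, for $k\le K\le K_n^*$ there is a prior $W=(1-\kappa)\rho_J+\kappa W'$ on $\mathcal B_K$ such that

$$\bar r_n(W)\le\bar r_n+\log\big(1+C((1+y)^m-1)\big)+o(1)\tag{6}$$

uniformly in $K$. Here $W'$ is supported on finitely many polynomials with no zeros in the open unit disc. If $k=1$ or $y\to0$, then $\kappa\to0$.

The proof is in Section IV. It divides the sequences into three classes. If the roots of the MLE are at distance at least $(\log n)/n$ from the unit circle, the Jeffreys component suffices. Otherwise we examine the spectrum of the residual at resolution $1/K$. If it has no peak, the likelihood is insensitive to small changes of the roots, and a finite net in $H$ suffices. If it has a peak, a source of order $K$ that suppresses the peak gains a factor $e^{cn/K}$ in likelihood.

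### B. Lower Bound

*Theorem 2:* Let $k\ge2$ and $k\le K\le K_n^*$.

1) For every prior $W$ on $\mathcal B_K$ there is a direction $u$, whose MLE lies in $H^\circ$ and satisfies $\hat J(u)=J(\hat A)$, such that
$$\log\frac{\hat p(u)}{q_W(u)}\ge\frac k2\log n+\frac m2\log\frac nK-C.\tag{7}$$

2) For every $y_0>0$ there are $\gamma>0$ and $n_0$, depending only on $k$ and $y_0$, such that $\bar r_{n,K}\ge\bar r_n+\gamma$ whenever $y\ge y_0$ and $n\ge n_0$.

The proof is in Section V. To see the idea, let $K=k=2$ and let $x$ be a sinusoid with a smooth envelope. Its residual energy is of order $|x|^2/n^2$. An error $\Delta$ in the frequency adds about $\Delta^2|x|^2$, and so lowers the log likelihood by about $n^3\Delta^2$. A prior must therefore divide its mass among about $n^{3/2}$ frequencies.

For large $K$ we must also prevent the additional coefficients from exploiting the envelope. We do so by constructing sequences whose first $K+1$ sample covariances are exactly those of a source of order $k$.

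### C. Order Required of a Minimax Mixture

*Theorem 3:* For each fixed $k\ge1$, (2) holds uniformly in $K\ge k$. If $k=1$, then $\bar r_{n,1}-\bar r_n\to0$. If $k\ge2$ and $K_n\ge k$, then

$$\bar r_{n,K_n}-\bar r_n\to0\quad\Longleftrightarrow\quad\frac{K_n\log^2n}n\to\infty.$$

*Proof:* For $k=1$ we have $m=0$, and the claims follow from (6) with $K=1$.

Let $k\ge2$ and $K\le K_n^*$. By (5), (7), and $\bar r_{n,K}\ge\bar r_n$, the excess regret is at least $m\log\max\{1,y\}-C$. By (6) it is at most $m\log(1+y)+C$. Both bounds equal $(m/2)\log(1+y^2)+O(1)$. At $K=K_n^*$ we have $y\to0$, so the excess is $o(1)$ by (6). Monotonicity in $K$ now gives (2) for $K>K_n^*$.

Sufficiency of the last condition follows from (6) with $K=\min\{K_n,K_n^*\}$. If the condition fails, then $y\ge y_0>0$ along a subsequence. There $K_n\le K_n^*$ eventually, and part 2) of Theorem 2 applies. ∎

*Example 1:* For $k=2$,

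$$\bar r_n=\log n+\log\log n-\log2+o(1).$$

The best mixture of any fixed order has regret $(3/2)\log n+O(1)$. The best mixture of order $\lceil n^\alpha\rceil$, with $0<\alpha<1$, has regret $((3-\alpha)/2)\log n+O(1)$.

*Remark 1:* The loss is a boundary effect. Part I in Section IV-B shows that $\rho_J$ alone has regret at most $\bar r_n+o(1)$ on all sequences with $\hat A\in H^{((\log n)/n)}$. The sequences of Theorem 2 have $m$ pairs of roots at distance of order $K/n^2$ from the circle.

## IV. Proof of Theorem 1

### A. Fisher Information and the Jeffreys Integral

The next lemma plays the role of Lemma 1 of [1]. Only an inequality holds here, and its direction is the one that we need.

*Lemma 2:* If $\hat A\in H^\circ$, then $\hat J(u)\preceq J(\hat A)$, and for all $h\in\mathbb R^k$,

$$p(u|\hat A+h)\ge\hat p(u)\exp(-n\|h/\hat A\|^2/2).$$

*Proof:* Let $x=u/|\hat A(S)u|$, so that $e=\hat A(S)x$ is a unit vector. Let $v_t=(x_t,\dots,x_{t-k+1})^T$, with $x_t=0$ for $t\le0$. Then $v_t=Fv_{t-1}+e_tb$, where $F$ is the companion matrix of $\hat A$ and $b=(1,0,\dots,0)^T$.

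Since $\hat A$ is interior, the normal equations $\sum_{t=1}^ne_tv_{t-1}=0$ hold. Hence $\hat A$ also minimizes $|A(S)u|$ over $\mathcal B_k$, and $\hat J=\sum_{t=1}^nv_{t-1}v_{t-1}^T$. Summing $v_tv_t^T$ over $1\le t\le n$ gives

$$\hat J+v_nv_n^T=F\hat JF^T+bb^T.$$

Since $F^j\to0$, iteration yields $\hat J\preceq\sum_{j\ge0}F^jb(F^jb)^T$. The right side is $J(\hat A)$, because $h^TF^jb$ is the coefficient of $w^{j+1}$ in $h/\hat A$. Finally, $p(u|\hat A+h)/\hat p(u)=(1+h^T\hat Jh)^{-n/2}$. ∎

We use the roots as coordinates. For a pair $\rho e^{\pm i\omega}$ and a real root $a$, differentiation gives

$$\frac{\partial_\rho A}A=-2U,\qquad\frac{\partial_\omega A}A=2\rho V,\qquad\frac{\partial_aA}A=-\frac w{1-aw},\tag{8}$$

where $U=\sum_{t\ge1}\rho^{t-1}\cos(t\omega)w^t$ and $V=\sum_{t\ge1}\rho^{t-1}\sin(t\omega)w^t$.

*Lemma 3:* We have $(n/2\pi)^{k/2}\int_{H^{(1/n)}}\sqrt{\det J}\,dA\le(1+o(1))T_n$.

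*Proof:* In root coordinates, $J$ is the Gram matrix of the functions (8). We apply Hadamard's inequality. Since $\|U\|^2+\|V\|^2=1/(1-\rho^2)$, a pair contributes a factor at most $4\rho\|U\|\|V\|\le2\rho/(1-\rho^2)$. Its integral over $0<\rho\le1-1/n$ and $0<\omega<\pi$ is at most $\pi\log n$. A real root contributes $(1-a^2)^{-1/2}$, with integral at most $\pi$.

Almost every polynomial with $j$ nonreal pairs is represented $j!(k-2j)!$ times. Hence the integral is at most

$$\sum_{j=0}^m\frac{\pi^{k-j}(\log n)^j}{j!\,(k-2j)!},$$

and the term $j=m$ dominates. ∎

### B. Construction of the Prior

*Proposition 1:* Let $k\le K\le K_n^*$. There are measures $W_1,W_2,W_3$ on $\mathcal B_K$ with $q_{W_1+W_2+W_3}\ge\hat p$ everywhere. The measure $W_1$ is a multiple of $\rho_J$. The other two are supported on finitely many polynomials with no zeros in the open unit disc. Uniformly in $K$, their masses are at most

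$$(1+o(1))T_n,\qquad\big(C((1+y)^m-1)+o(1)\big)T_n,\qquad o(1),$$

respectively.

*Proof:* Let $\epsilon_n=(\log n)/n$.

*Part I (interior points):* Suppose that $\hat A\in H^{(\epsilon_n)}$. Consider $A=\hat A+h$ with $n\|h/\hat A\|^2\le\sqrt{\log n}$. Lemma 1 with $K=k$ gives

$$\|D/\hat A\|_\infty^2\le(1+2k/\epsilon_n)\|D/\hat A\|^2\qquad(\deg D\le k).\tag{9}$$

In particular, $\|h/\hat A\|_\infty^2=O((\log n)^{-1/2})$. By the maximum principle $A\in H^\circ$. Also $|A|/|\hat A|\to1$ uniformly on the circle, so that $\det J(A)=(1+o(1))\det J(\hat A)$.

For a root $z$ of $A$, apply (9) to $D=A/(1-zw)$. This gives

$$\frac{1+|z|}{1-|z|}=\frac{\|D/A\|_\infty^2}{\|D/A\|^2}\le(1+o(1))(1+2k/\epsilon_n)=o(n).$$

Hence $A\in H^{(1/n)}$. Integrating the bound of Lemma 2 over these $h$, we obtain

$$\Big(\frac n{2\pi}\Big)^{k/2}\int_{H^{(1/n)}}p(u|A)\sqrt{\det J(A)}\,dA\ge(1-o(1))\hat p(u)$$

uniformly in $u$. By Lemma 3, a multiple $W_1$ of $\rho_J$ with mass at most $(1+o(1))T_n$ satisfies $q_{W_1}(u)\ge\hat p(u)$ for all such $u$.

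*The residual spectrum:* For the remaining $u$, put $x=u/|\hat A(S)u|$ and $e=\hat A(S)x$, so that

$$p(u|B)/\hat p(u)=|B(S)x|^{-n}.$$

Let $E(w)=\sum_te_tw^{t-1}$ and $\nu(d\phi)=|E(e^{i\phi})|^2d\phi/2\pi$. This is an even probability measure. For a polynomial $f$, the entries of $f(S)e$ and $f(S)^*e$ are Fourier coefficients of $fE$ and $\bar fE$. Hence

$$|f(S)e|^2,\ |f(S)^*e|^2\le\int|f(e^{i\phi})|^2\nu(d\phi).\tag{10}$$

Let $L=K-k+1$, so that $K/k\le L\le K$. With the Fejér kernel $F_L(\phi)=\sum_{|t|<L}(1-|t|/L)\cos t\phi$, define

$$M=\max_\theta\int F_L(\theta-\phi)\nu(d\phi).$$

The kernel is nonnegative, and it is at least $L/2$ for $|\phi|\le1/L$. So each arc of length $1/L$ has $\nu$-measure at most $2M/L$.

Suppose that $f(w)=\sum_{t=1}^Tc_te^{it\theta}w^t$, where $1\ge c_1\ge\dots\ge c_T\ge0$ and $T\ge L$. Summation by parts gives $|f(e^{i\phi})|\le\min\{T,\pi/|\phi+\theta|\}$, with the angle taken in $[-\pi,\pi]$. Summing over arcs, we get

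$$\int|f|^2d\nu\le\frac{CM}L\Big(T^2+\sum_{j\ge1}\frac{L^2}{j^2}\Big)\le\frac{CMT^2}L.\tag{11}$$

*Part II (near the boundary, $M\le2$):* Let $z_j$ be the roots of $\hat A$, and put

$$R_j=S(I-z_jS)^{-1},\qquad g_j=e^TR_je,\qquad d_j=\max\{1-|z_j|,\ K/n^2\}.$$

If $A$ has roots $z_j+\Delta_j$, then

$$A(S)x=\prod_j(I-\Delta_jR_j)\,e.\tag{12}$$

To first order, moving a real root changes $|A(S)x|^2$ by $-2\Delta_jg_j$. Moving a conjugate pair changes it by $-4\,\mathrm{Re}(\Delta_jg_j)$. Optimality of $\hat A$ therefore gives

$$g_j=0\ \text{ if }|z_j|<1,\qquad\mathrm{Re}(iz_jg_j)=0\ \text{ if }|z_j|=1,\ z_j\ne\pm1.\tag{13}$$

If $|z_j|<1$, the vector $v=(I-z_jS)^{-1}e$ satisfies $v=e+z_jR_je$ and $R_je=Sv$. By (13),

$$|R_je|^2\le|v|^2=1+|z_j|^2|R_je|^2,$$

so $|R_je|^2\le1/(1-|z_j|^2)$. The same argument with $S^T$ and $\bar z_j$ bounds $|R_j^*e|^2$.

For any root, (10) and (11) with $T=n$ bound both quantities by $Cn^2/K$. Also $\|R_j\|_{\rm op}\le\min\{n,1/(1-|z_j|)\}=\min\{n,1/d_j\}$. Altogether,

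$$|R_je|,\ |R_j^*e|\le Cd_j^{-1/2},\qquad\|R_j\|_{\rm op}\le\sqrt{n/d_j}.\tag{14}$$

Suppose that we round the roots with errors $|\Delta_j|\le C\sqrt{d_j/n}$. We keep real roots real and conjugate pairs conjugate. We also keep roots of modulus one on the circle, and leave $\pm1$ fixed. Expand (12) as $A(S)x=e+e'$. By (14), each term of $e'$ has norm at most $C/\sqrt n$.

Consider the inner products of these terms with $e$. A term with two or more factors contributes $O(1/n)$, as we see by moving one factor to the other side and using (14). A term with one factor contributes zero by (13), unless the root is nonreal and on the circle. In that case $\Delta_j=z_j(e^{it}-1)$ with $|t|\le C\sqrt{d_j/n}$, and (13) gives $|\mathrm{Re}(\Delta_jg_j)|\le t^2|g_j|\le C/n$.

Therefore $|A(S)x|^2\le1+C/n$, and $p(u|A)\ge c\,\hat p(u)$. We let $W_2$ give mass $1/c$ to each polynomial that can result from the following rounding rule.

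- A nonreal root in the upper half plane with $1-|z|\le1/n$ is rounded to a grid of spacing at most $\sqrt K/n^{3/2}$ on the unit semicircle. The error is admissible because $1-|z|\le\sqrt{(1-|z|)/n}$. The grid needs $O(yn\log n)$ points.

- Any other nonreal root in the upper half plane lies in a half annulus $2^{-l-1}<1-|z|\le2^{-l}$ with $0\le l\le\log_2n$. It is rounded to a maximal $\sqrt{2^{-l}/n}$-separated subset of that half annulus. By comparison of areas, this subset has $O(n)$ points.

- A real root $\cos\phi$, with $0\le\phi\le\pi$, is rounded by moving $\phi$ to the nearest multiple of $\pi/\lceil\sqrt n\rceil$. The move is at most $\min\{\phi,\pi-\phi,\pi/\sqrt n\}$, so the error is admissible.

Thus a pair has $O((1+y)n\log n)$ possible values, and a real root has $O(\sqrt n)$. For roots with $1-|z|<\epsilon_n$, these counts drop to $O(yn\log n+n\log\log n)$ and $O(\sqrt{\log n})$. At least one root is of this kind.

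The cases with fewer than $m$ pairs give $o(1)(1+y)^mT_n$ polynomials. So does the case of $m$ pairs and a real root of this kind. The remaining case has $m\ge1$, and it gives at most $C(y+o(1))(1+y)^{m-1}T_n$ polynomials. Since $y(1+y)^{m-1}\le(1+y)^m-1$, the mass of $W_2$ is as claimed.

*Part III (near the boundary, $M>2$):* This case does not occur if $K=k$, since then $M=1$. Let $\theta$ attain $M$, and put

$$D_\theta(w)=\sum_{t=1}^{L-1}(1-t/L)\cos(t\theta)w^t.$$

We have $4\,\mathrm{Re}\,D_\theta(e^{i\phi})=F_L(\theta-\phi)+F_L(\theta+\phi)-2$. Since $\nu$ is even,

$$\int\mathrm{Re}\,D_\theta\,d\nu=(M-1)/2\ge M/4.$$

By (11) with $T=L$, we also have $\int|D_\theta|^2d\nu\le CML$. For a small constant $\tau\in(0,1]$, the polynomial $Q_\theta=1-\tau D_\theta/L$ therefore satisfies

$$|Q_\theta(S)e|^2\le\int|Q_\theta|^2d\nu\le1-\frac{\tau M}{2L}+\frac{C\tau^2M}L\le1-\frac\tau{2L}.$$

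For every $\theta$, we have $|Q_\theta-1|\le1/2$ on the closed disc.

Round $\theta$ to $\theta'$, and round the roots of $\hat A$ to those of some $A\in H$, all with precision $n^{-2}$. There are $O(n^{2k+2})$ possible polynomials $B=Q_{\theta'}A$. They belong to $\mathcal B_K$ and have no zeros in the open disc. By (12) and $\|R_j\|_{\rm op}\le n$, we have $|A(S)x-e|\le C/n$. Also $\|Q_{\theta'}-Q_\theta\|_\infty\le Ln^{-2}$. Hence

$$|B(S)x|\le1-\frac\tau{4K}+\frac Cn,\qquad p(u|B)\ge e^{\tau n/(4K)-C}\,\hat p(u).$$

Let $W_3$ give mass $e^{C-\tau n/(4K)}$ to each such $B$. Its total mass is $o(1)$, because $n/K\ge(\log n)^{3/2}$. ∎

### C. Lower Bound on the Shtarkov Integral

We prove the matching bound on a subset of the sphere, which is needed again in Section V. Define

$$\mathcal E_n=\{u:\ \min_{A\in H}|A(S)u|^2\ge(\log n)/n\}.$$

*Proposition 2:* We have $\int_{\mathcal E_n}\hat p(u)\,du\ge(1-o(1))T_n$.

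*Proof:* For almost every $u$ the matrix $\hat J(u)$ is nonsingular. Let $\tilde A$ minimize $|A(S)u|$ over $\mathcal B_k$. Since $p(u|\tilde A+h)=p(u|\tilde A)(1+h^T\hat Jh)^{-n/2}$,

$$\int_{\mathcal B_k}p(u|A)\,dA=\frac{I_n\,p(u|\tilde A)}{\sqrt{\det\hat J}},\qquad I_n=\int_{\mathbb R^k}(1+|h|^2)^{-n/2}dh\sim\Big(\frac{2\pi}n\Big)^{k/2}.$$

If $\tilde A\in H$, then $p(u|\tilde A)=\hat p(u)$. Fubini's theorem gives

$$\int_{\mathcal E_n}\hat p\,du\ge\frac1{I_n}\int\mathbb E_A\Big[\sqrt{\det\hat J}\;1\{\tilde A\in H,\ u\in\mathcal E_n\}\Big]dA.\tag{15}$$

Restrict the integral to polynomials with roots $\rho_le^{\pm i\omega_l}$, $1\le l\le m$, where

$$\rho_l=1-n^{-\alpha_l},\qquad0<\alpha_l<1,\qquad0<\omega_1<\dots<\omega_m<\pi,$$

and with one real root $a\in(-1,1)$ if $k$ is odd. Fix $(\alpha,\omega,a)$ and let $n\to\infty$. Implied constants in this proof may depend on this point.

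Let $f_1,\dots,f_k$ be the functions (8). Put $\ell_j^2=n^{\alpha_l}$ if $f_j$ belongs to the $l$th pair, and $\ell_j^2=1/(1-a^2)$ if it belongs to the real root. Then

$$\frac1n\,\mathrm{tr}\big(f_i(S)^Tf_j(S)\big)=\ell_i\ell_j(\delta_{ij}+o(1)),\qquad\|f_j\|_\infty=o(\sqrt n\,\ell_j).\tag{16}$$

For the first relation, expand the sines and cosines. We obtain sums $\sum_{t=1}^{n-1}(1-t/n)(zz')^{t-1}$, where $z$ and $z'$ are roots. Such a sum is $(1+o(1))/(1-|z|^2)$ if $z'=\bar z$. Otherwise it is $O(1)$, because $zz'$ stays away from $1$. The sums with $z'=\bar z$ give $(1+o(1))\ell_j^2$ on the diagonal, and they cancel in the product of $U$ and $V$. Also $\ell_i\ell_j\to\infty$ for $i\ne j$. The second relation holds because $\|f_j\|_\infty\le2n^{\alpha_l}$ for a pair and $\|f_j\|_\infty=O(1)$ for the real root.

Under $A$, take $x=A(S)^{-1}\xi$. The regressors in root coordinates are then $f_j(S)\xi$. Recall that $\mathrm{Var}(\xi^TG\xi)\le2\|G\|_{\rm HS}^2$ for any real matrix $G$. By (3) and (16),

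$$\frac{\langle f_i(S)\xi,f_j(S)\xi\rangle}{n\ell_i\ell_j}\to\delta_{ij}\ \text{ in probability},\qquad\langle\xi,f_j(S)\xi\rangle=O_P(\sqrt n\,\ell_j).$$

The least squares formulas now give

$$\tilde A=A\Big(1+\sum_jb_jf_j\Big),\qquad b_j=O_P\Big(\frac1{\sqrt n\,\ell_j}\Big),\qquad|\tilde A(S)x|^2=n(1+o_P(1)).$$

By (16), $\|\tilde A/A-1\|_\infty\to0$ in probability. Hence $\tilde A\in H$ with probability tending to one.

By (3) and (4), $\mathbb E|x|^2\le n\|1/A\|^2=O(n^{1+\max_l\alpha_l})$, where the maximum is $0$ if $m=0$. Hence also $u\in\mathcal E_n$ with probability tending to one.

Finally, $d\rho_l=n^{-\alpha_l}\log n\,d\alpha_l$, and so

$$\sqrt{\det\hat J}\,dA=(1+o_P(1))(\log n)^m\,d\alpha\,d\omega\,\frac{da}{\sqrt{1-a^2}}.$$

The last factor is omitted for even $k$. Apply Fatou's lemma to the expectation, and then to the integral over $(\alpha,\omega,a)$. The integral in (15) is at least $(1-o(1))(\log n)^m\pi^{k-m}/m!$. ∎

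*Proof of Theorem 1:* Take $K=K_n^*$ in Proposition 1 and integrate the inequality $q_{W_1+W_2+W_3}\ge\hat p$. This gives $\int\hat p\,du\le(1+o(1))T_n$. Proposition 2 gives the reverse bound, which proves (5).

For general $K$, normalize $W_1+W_2+W_3$ to obtain (6). The normalizing constant is at least $\int\hat p\,du\sim T_n$. If $k=1$ or $y\to0$, the mass of $W_2+W_3$ is $o(T_n)$, so $\kappa\to0$. ∎

## V. Proof of the Lower Bound

### A. Sequences With Prescribed Covariances

We use two classical facts [13]. By Carathéodory's theorem, the entries of a positive definite Toeplitz matrix are Fourier coefficients of a positive measure on the circle. If the entries are real, the measure can be taken even. By the Fejér–Riesz theorem, a nonnegative even trigonometric polynomial of degree less than $N$ equals $|Y|^2$ for a real polynomial $Y$ of degree less than $N$.

*Lemma 4:* Let $c_0=4^{-k}/(20k^3)$. Suppose that $P\in H^\circ$ and that the positive integer $N$ satisfies $\|1/P\|^2\le c_0N^2$. Then there is a real polynomial $Y$ of degree less than $N$ such that $|Y|^2$ and $|P|^{-2}$ have the same Fourier coefficients at all frequencies $|j|\le k$.

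*Proof:* Let $\Phi$ be proportional to $\sum_{t=1}^N\sin(\pi t/(N+1))w^{t-1}$, with $\|\Phi\|=1$. The Fourier coefficients $\chi_j$ of $|\Phi|^2$ satisfy $\chi_1=\cos(\pi/(N+1))$ and

$$0\le1-\chi_j=\tfrac12\|(1-w^j)\Phi\|^2\le j^2(1-\chi_1)\le5j^2/N^2.$$

Let $\gamma_j$ be the Fourier coefficients of $|P|^{-2}$. We have $|\gamma_j|\le\gamma_0$ and $1\le\gamma_0\le c_0N^2$. Hence, for $|j|\le k$,

$$\chi_j\ge1/2,\qquad|\gamma_j/\chi_j-\gamma_j|\le10k^2c_0.$$

Since $|P|\le2^k$ on the circle, the matrix $(\gamma_{i-j})_{0\le i,j\le k}$ has least eigenvalue at least $4^{-k}$. Replacing each $\gamma_j$ by $\gamma_j/\chi_j$ leaves the diagonal unchanged, and it changes the matrix by at most $10k^3c_0=4^{-k}/2$ in operator norm.

So there is an even positive measure with Fourier coefficients $\gamma_j/\chi_j$ for $|j|\le k$. Its convolution with $|\Phi|^2$ is a nonnegative even trigonometric polynomial of degree less than $N$, with coefficients $\gamma_j$ for $|j|\le k$. Factor it as $|Y|^2$. ∎

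The next lemma passes from $k$ covariances to $K$ covariances by stretching time.

*Lemma 5:* Let $A\in H^\circ$ have roots $z_j$, and let $K\ge k$. Put $A_K(w)=\prod_j(1-z_j^Kw)$ and $N=\lfloor n/K\rfloor-k$. If $N\ge1$ and $\|1/A_K\|^2\le c_0N^2$, there is $x\in\mathbb R^n$ such that

$$|B(S)x|=\|B/A\|\quad\text{for every polynomial $B$ of degree at most $K$}.\tag{17}$$

*Proof:* Take $Y$ from Lemma 4 with $P=A_K$. The function

$$\Pi(w)=\frac{A_K(w^K)}{A(w)}=\prod_j\big(1+z_jw+\dots+(z_jw)^{K-1}\big)$$

is a real polynomial of degree at most $k(K-1)$. Let $x$ be the coefficient vector of $X(w)=Y(w^K)\Pi(w)$.

The degree of $BX$ is at most $K(N+k)-k<n$. Hence no coefficient is lost in $B(S)x$, and

$$|B(S)x|^2=\int|B\Pi|^2\,|Y(w^K)|^2,$$

where the integral is over the circle. The trigonometric polynomial $|B\Pi|^2$ has degree less than $(k+1)K$. The functions $|Y(w^K)|^2$ and $|A_K(w^K)|^{-2}$ have the same Fourier coefficients at all frequencies of absolute value less than $(k+1)K$. We may therefore replace the first by the second, which gives $\|B/A\|^2$. ∎

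Let $u_A=x/|x|$ and $s(A,B)=\|B/A-1\|$. For $B\in\mathcal B_K$ the series $B/A$ has constant term $1$, so $\|B/A\|^2=1+s(A,B)^2$. By (17), $A$ is the MLE for $u_A$, we have $\hat J(u_A)=J(A)$, and

$$\frac{p(u_A|B)}{\hat p(u_A)}=\big(1+s(A,B)^2\big)^{-n/2}\qquad(B\in\mathcal B_K).\tag{18}$$

### B. A Family of Test Sources

From now on, $k\ge2$ and $k\le K\le K_n^*$. Let $\Omega$ be the set of $\omega\in[-\pi,\pi]^m$ such that the $2m$ points $e^{\pm i\omega_l}$ are pairwise at least $c_1$ apart, and so are the $2m$ points $e^{\pm iK\omega_l}$.

For uniformly distributed $\omega$, each of $2\omega_l$ and $\omega_l\pm\omega_{l'}$ ($l\ne l'$) is uniform modulo $2\pi$. The same is true after multiplication by $K$. So we can fix $c_1>0$, depending only on $k$, such that $\Omega$ fills at least half of the cube.

Let $\delta=C_0K/n^2$, where $C_0$ is chosen below. A *test source* has roots $(1-\delta)e^{\pm i\omega_l}$ with $\omega\in\Omega$. If $k$ is odd, it also has a real root $a\in[-1/2,1/2]$. Let $\Lambda$ be its law when $(\omega,a)$ is uniform on this set.

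For fixed $C_0$ we have $n\delta\to0$, and hence $K\delta\to0$. For large $n$, the roots of a test source $A$ are therefore separated by a constant independent of $C_0$. So are the roots of $A_K$. By (4),

$$\|1/A_K\|^2\le\frac C{1-(1-\delta)^K}\le\frac{Cn^2}{C_0K^2},$$

with $C$ independent of $C_0$. Also $N\ge n/(2K)$. We fix $C_0$, depending only on $k$, so large that Lemma 5 applies to every test source.

The following lemma shows that one source of order $K$ cannot be close to many test sources. Its constants do not depend on $K$.

*Lemma 6:* There is $c_2\in(0,1)$ such that, for every $B\in\mathcal B_K$ and $n^{-1/2}\le s\le c_2K^{-1/2}$,

$$\Lambda\{A:\ s(A,B)\le s\}\le C\delta^{m/2}s^{k-m}.$$

*Proof:* Let $A$ belong to this set, and apply Lemma 1 to $D=B-A$. The real root, if present, contributes at most $3$ to the sum in that lemma. Each other root satisfies

$$|A(w)|^2\,\frac{1-|z_j|^2}{|1-z_jw|^2}\le C\delta.$$

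Hence, on the circle and for small $c_2$,

$$|B(w)-A(w)|\le Cs\big(\sqrt K\,|A(w)|+\sqrt\delta\big)\le\tfrac12|A(w)|+Cs\sqrt\delta.$$

If $A'$, with parameters $(\omega',a')$, belongs to the same set, it follows that

$$|A(w)|\le3|A'(w)|+Cs\sqrt\delta.$$

Take $w=e^{-i\omega'_l}$. Then $|A'(w)|\le C\delta\le Cs\sqrt\delta$, since $\delta\le1/n\le s^2$. Since the roots of $A$ are separated,

$$|A(w)|=\prod_j|e^{i\omega_l'}-z_j|\ge c\min_j|e^{i\omega_l'}-z_j|.$$

The real root is at distance at least $1/2$ from the circle. Thus each $\omega_l'$ is within $Cs\sqrt\delta$ of one of $\pm\omega_1,\dots,\pm\omega_m$, modulo $2\pi$.

Furthermore, $\|A-A'\|\le\|A-B\|+\|A'-B\|\le2^{k+1}s$. For odd $k$, the coefficients of $w^k$ in $A$ and $A'$ are $-(1-\delta)^{2m}a$ and $-(1-\delta)^{2m}a'$. Hence $|a-a'|\le Cs$.

With $A$ fixed, the possible $(\omega',a')$ thus have volume at most $C(s\sqrt\delta)^ms^{k-2m}$. ∎

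### C. Proof of Theorem 2

Let $\eta=\delta^{m/2}n^{-(k-m)/2}$. Up to constant factors,

$$\eta\asymp n^{-k/2}(K/n)^{m/2}\asymp\frac1{y^mT_n}.\tag{19}$$

Fix $B\in\mathcal B_K$. Divide the test sources into the shells $j-1\le\sqrt n\,s(A,B)<j$, for $1\le j\le c_2\sqrt{n/K}$, and a remainder. On the remainder, $s(A,B)\ge c/\sqrt K$. We use Lemma 6 and the inequality $(1+s^2)^{-n/2}\le e^{-ns^2/4}$ for $s\le1$. For every integer $R\ge0$, we obtain

$$\int_{\sqrt n\,s(A,B)\ge R}\big(1+s(A,B)^2\big)^{-n/2}\Lambda(dA)\le C\eta\sum_{j>R}j^ke^{-(j-1)^2/4}+e^{-cn/K}.\tag{20}$$

The last term is $o(\eta)$, because $n/K\ge(\log n)^{3/2}$.

*Proof of 1):* By (18), Fubini's theorem, and (20) with $R=0$,

$$\int\frac{q_W(u_A)}{\hat p(u_A)}\Lambda(dA)=\iint\big(1+s(A,B)^2\big)^{-n/2}\Lambda(dA)\,W(dB)\le C\eta.\tag{21}$$

So some test source has $q_W(u_A)/\hat p(u_A)\le C\eta$. By (19), this is (7).

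*Proof of 2):* In this part the constants may also depend on $y_0$. It suffices to consider priors with $\bar r_n(W)\le\bar r_n+1$. By (5), (19), and $y\ge y_0$, the left side of (21) is then at least $c_3\eta$ for some $c_3>0$.

Fix $R$ so large that the right side of (20) is at most $c_3\eta/2$ for large $n$. Define

$$\mathcal D=\{B\in\mathcal B_K:\ \sqrt n\,s(A,B)<R\text{ for some test source }A\}.$$

The inner integral in (21) is at most $c_3\eta/2$ off $\mathcal D$, and at most $C\eta$ on $\mathcal D$. Hence $W(\mathcal D)\ge c$. We show that the sources in $\mathcal D$ spend a fixed amount of probability outside $\mathcal E_n$.

First let $x=A(S)^{-1}\xi$ for a test source $A$. By (3) and (4),

$$\mathbb E|x|^2=\sum_{t=0}^{n-1}(n-t)\Big|\sum_j\beta_jz_j^t\Big|^2.$$

All $\beta_j$ are bounded, and $|\beta_j|\ge c$ for the nonreal roots. The cross terms are $O(n)$, because $|1-z_i\bar z_j|\ge|z_i-z_j|\ge c$ for $i\ne j$. Since $m\ge1$ and $n\delta\to0$, we get $\mathbb E|x|^2\ge cn^2$.

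As $x$ is a centered Gaussian vector, $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$. By the Paley–Zygmund inequality, $|x|^2\ge\mathbb E|x|^2/2$ with probability at least $1/12$. Also $|\xi|^2\le2n$ with probability tending to one. When both events occur,

$$|A(S)u|^2=|\xi|^2/|x|^2\le C/n<(\log n)/n.$$

Hence $P_A(\mathcal E_n^c)\ge1/13$ for large $n$.

Now let $B\in\mathcal D$, and let $A$ be a test source as in the definition of $\mathcal D$. Put $f=B/A-1$. Since $f(S)$ has zero trace, the relative entropy between the laws of $x$, with $\sigma=1$, is

$$\mathrm{KL}(P_A\|P_B)=\tfrac12\mathbb E\big(|\xi+f(S)\xi|^2-|\xi|^2\big)=\tfrac12\|f(S)\|_{\rm HS}^2\le R^2/2.$$

By data processing, it is at least $P_A(\mathcal E_n^c)\log(1/P_B(\mathcal E_n^c))-\log2$. Therefore

$$P_B(\mathcal E_n^c)\ge\exp\big(-13(R^2/2+\log2)\big).$$

Together with $W(\mathcal D)\ge c$, this shows that $q_W$ gives $\mathcal E_n^c$ probability at least some $c_4>0$. By Proposition 2 and (5),

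$$1-c_4\ge\int_{\mathcal E_n}q_W\,du\ge e^{-\bar r_n(W)}\int_{\mathcal E_n}\hat p\,du\ge(1-o(1))\,e^{\bar r_n-\bar r_n(W)}.$$

Hence $\bar r_n(W)-\bar r_n\ge c_4/2$ for large $n$. ∎

## VI. Concluding Remark

For Gauss–Markov models with zero initial state and roots in the closed unit disc, a modified Jeffreys mixture within the model is asymptotically minimax over all sequences only at order one. At higher orders every prior on the model loses a multiple of $\log n$, and (2) gives the rate at which longer memory removes the loss. We have not determined the $O(1)$ term in (2). Nor have we treated nonzero initial states or a target order $k$ that grows with $n$.

## Appendix A: Proof of Lemma 1

Put $z_j=0$ for $k<j\le K+1$, and define

$$\psi_j(w)=\frac{\sqrt{1-|z_j|^2}}{1-z_jw}\prod_{i<j}\frac{w-\bar z_i}{1-z_iw}\qquad(1\le j\le K+1).$$

Each factor in the product has modulus one on the circle, so $\|\psi_j\|=1$.

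Let $l>j$, and cancel the factors with $i<j$ in $\langle\psi_l,\psi_j\rangle$. What remains is a multiple of $\langle g,1/(1-z_jw)\rangle=g(\bar z_j)$, where $g$ is analytic on the closed disc and vanishes at $\bar z_j$. So the $\psi_j$ are orthonormal.

Each $A\psi_j$ is a polynomial of degree at most $K$. The $\psi_j$ therefore form a basis of the space $\{D/A:\deg D\le K\}$. By the Cauchy–Schwarz inequality,

$$|D(w)/A(w)|^2\le\|D/A\|^2\sum_j|\psi_j(w)|^2,$$

which is the claim. ∎

## Appendix B: Coding the Scale

Fix $0<\sigma_1<\sigma_2$, and let $\hat\sigma^2(x)=\min_{A\in H}|A(S)x|^2/n$. Suppose that $x$ itself is coded, on the set $\mathcal X=\{x:\sigma_1\le\hat\sigma(x)\le\sigma_2\}$. The likelihood maximized over $A$ and $\sigma$ is $(2\pi e\hat\sigma^2)^{-n/2}$. For each direction $u$,

$$\int_{t>0:\ tu\in\mathcal X}\big(2\pi e\,\hat\sigma^2(tu)\big)^{-n/2}t^{n-1}dt=\Big(\frac n{2\pi e}\Big)^{n/2}\log\frac{\sigma_2}{\sigma_1}\;\hat p(u).$$

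Hence the minimax regret on $\mathcal X$ is $\bar r_n$ plus a term that does not depend on $k$.

Suppose that a mixture over $(B,\sigma)\in\mathcal B_K\times(0,\infty)$ comes within $\gamma$ of that minimax regret on all of $\mathcal X$. Integrating its pointwise lower bound along rays shows that the marginal prior $W$ of $B$ satisfies $\bar r_n(W)\le\bar r_n+\gamma$. Thus our lower bounds on the excess regret also hold in this formulation, for arbitrary joint priors on the coefficients and the variance.
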